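# A short completeness proof for the instantiation of SMT problems modulo integers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Echenim and Peltier showed that the inequality variables of a set of clauses with integer constraints can be instantiated by finitely many ground terms, provided the constraints that superposition derives from the set are suitably bounded, and integer-valued functions take only integer arguments. We give a short proof of this theorem. Inferences remain sound when the integer variables range over a subset of the integers, and any solution of a bounded constraint can be rounded into the subset named by the instantiation terms. The only external result we use is the completeness of ordinary superposition. Our statement includes a condition on equality constraints that the original proof uses and the printed theorem omits; without it the theorem is false. We also prove that the scheme can be followed by an admissible scheme for the non-integer variables, when the intermediate clause set lies in the class that this scheme handles.

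## 1 Introduction

A quantified problem can be handed to a ground SMT solver once its variables have been replaced by enough ground terms. For integer variables, Echenim and Peltier [6] proposed a small set of such terms: a set $B$ of upper bounds, together with a constant $\chi$ that stands for a large integer. Their main theorem [6, Theorem 35] states that this instantiation preserves satisfiability. Its distinctive feature is that $B$ need not contain the upper bounds of all input clauses. It only has to cover those of the purely arithmetic clauses that hierarchic superposition [1, 3] *generates* from the input.

When every input clause is restricted, there is a well-known semantic argument. One takes a model of the instances and composes its functions with a projection of $\mathbb Z$ onto the instantiation points. This is the method of Bradley, Manna and Sipma [5], developed further by Ge and de Moura [8] and by Horbach, Voigt and Weidenbach [9]. It does not yield the theorem of [6], under whose hypotheses no model of that shape need exist (see Section 7). The later framework of [7] also places its conditions on the input clauses.

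The only proof we know of the general theorem is the original one. It extracts a finite inconsistent family of generated clauses, eliminates their variables by means of recursively defined sets of bounds, and then rebuilds derivations of the resulting instances from the instantiated input.

In this paper we avoid these three steps. We borrow the projection from [5, 9], but apply it to *solutions of constraints* instead of models. Let $I$ be a model of the instances, and let $D$ be the set of values of $B\cup\{\chi\}$. The input clauses are true in $I$ when their integer variables range over $D$, hence so are the generated clauses. Thus the constraint of a generated arithmetic clause has no solution in $D$. By rounding, it has no solution in $\mathbb Z$ either, and so the input is satisfiable.

One correction to [6] is needed. The set $B$ must also contain the ground terms $s$ of the constraints $x\simeq s$. This is assumed in [6, Lemma 30] but left out of the theorem, and Example 12 shows that it cannot simply be dropped.

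Sections 2 and 3 introduce the framework and the calculus. Section 4 contains the rounding argument and Section 5 the main theorem. Section 6 treats the non-integer variables, and Section 7 compares the proof with earlier ones. No result of [6] is assumed.

## 2 Preliminaries

We work in many-sorted logic with equality, with a distinguished sort $\mathbb Z$. As in [6], every sort has a ground term, and *function symbols of range $\mathbb Z$ take only arguments of sort $\mathbb Z$*. Terms of sort $\mathbb Z$ are *integer terms*. Every integer is denoted by a fixed ground term, its *numeral*, with which we identify it.

A *$\mathbb Z$-interpretation* maps the sort $\mathbb Z$ to the integers and gives the numerals, $+$, $-$ and $\le$ their usual meaning. All other symbols are free, including those of range $\mathbb Z$. Without the prefix $\mathbb Z$, the words *interpretation*, *model* and *satisfiable* have their ordinary first-order meaning. We write $I(t)$ for the value of a ground term, and $I(T)=\{I(t)\mid t\in T\}$.

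A *clause* is a finite disjunction of equations and disequations between non-integer terms. The empty clause is written $\square$, and $p(x)$ abbreviates $p(x)\simeq\mathit{true}$.

The arithmetic of one interpretation can be combined with the rest of another.

**Lemma 1.** *Let $I$ be a $\mathbb Z$-interpretation, $M$ an interpretation, and $T$ a set of ground integer terms such that $I(s)=I(t)$ implies $M(s)=M(t)$ for $s,t\in T$. There is a $\mathbb Z$-interpretation $K$ that agrees with $I$ on the symbols of range $\mathbb Z$, and satisfies every clause true in $M$ whose maximal integer subterms belong to $T$.*

*Proof.* Choose a map $h$ from $\mathbb Z$ to the integer domain of $M$ such that $h(I(t))=M(t)$ for $t\in T$. Give $K$ the non-integer domains of $M$. Interpret the symbols of range $\mathbb Z$ as in $I$, and every other symbol as in $M$ after applying $h$ to its integer arguments. By induction, a non-integer term whose maximal integer subterms are in $T$ has the same value in $K$ and $M$, under any valuation of its variables. ∎

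## 3 $\mathbb Z$-clauses

**Definition 2.** A *constraint* $\Lambda$ is a finite conjunction of atoms $s\le t$ and $s\simeq t$ between integer terms; equations are unordered. A *$\mathbb Z$-clause* $\Lambda\,\|\,C$ consists of a constraint and a clause in which every integer term is a variable.

A *solution* of $\Lambda$ in a $\mathbb Z$-interpretation $I$ is a substitution $\alpha$ that maps all integer variables to numerals, leaves the other variables unchanged, and satisfies $I\models\Lambda\alpha$. We say that $I$ *satisfies* $\Lambda\,\|\,C$ if $I\models C\alpha$ for every such solution.

### Superposition on $\mathbb Z$-clauses

In the following rules, the premises are renamed apart and $\sigma$ is an idempotent most general unifier of $l$ and $l'$. In the first rule, $L$ is a literal and $l'$ is not a variable.

$$
\frac{\Lambda_1\,\|\,C_1\vee l\simeq r\qquad \Lambda_2\,\|\,C_2\vee L[l']}{(\Lambda_1,\Lambda_2\,\|\,C_1\vee C_2\vee L[r])\sigma}
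$$

$$
\frac{\Lambda\,\|\,C\vee l\not\simeq l'}{(\Lambda\,\|\,C)\sigma}
\qquad\qquad
\frac{\Lambda\,\|\,C\vee l\simeq r\vee l'\simeq r'}{(\Lambda\,\|\,C\vee r\not\simeq r'\vee l'\simeq r')\sigma}
$$

The rules carry the usual ordering restrictions on the clausal parts, for a reduction ordering that is total on ground terms [2]. Each restriction forbids a term or literal from being smaller than (or smaller than or equal to) another, after $\sigma$ is applied. In particular, a rewritten negative literal must be maximal. (Figure 1 of [6] prints "strictly maximal" here. The usual restriction must be intended, since [6] invokes the completeness of superposition, and $\{a\simeq b,\ a\not\simeq b\vee a\not\simeq b\}$ would otherwise have no refutation.)

We use two elementary facts.

* **(F1)** If an instance of $\sigma$ meets the ordering restrictions, then so does $\sigma$. This holds because the ordering is stable under substitution.
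* **(F2)** The unifier $\sigma$ maps integer variables to integer variables, and the conclusion is a $\mathbb Z$-clause. Indeed, the class of terms whose integer subterms are all variables is closed under taking subterms and under substituting its members for variables, so the unification algorithm never leaves it.

**Definition 3.** Let $S$ be a set of $\mathbb Z$-clauses. The set $S^*$ of *generated* clauses is the closure of $S$ under the rules, where a conclusion is discarded if its clausal part is a tautology or its constraint has no solution in any $\mathbb Z$-interpretation. A constraint $\Lambda$ is a *residue* of $S$ if $\Lambda\,\|\,\square\in S^*$.

Our hypotheses will concern all residues. Using the additional rules listed in [6], or discarding fewer conclusions, would only make these hypotheses stronger.

Without the constraints, the rules form the ordinary superposition calculus. We need the following case of the completeness theorem for sets saturated up to redundancy. It involves no arithmetic.

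**Theorem 4** (Bachmair and Ganzinger [2]). *Let $N$ be a possibly infinite set of clauses with $\square\notin N$. If the conclusion of every ordinary inference from $N$ is a tautology or an instance of a clause in $N$, then $N$ has a model.*

The next lemma follows by the standard lifting argument of hierarchic superposition [3, 4]. It corresponds to [6, Theorem 8], whose proof is sketched there.

**Lemma 5.** *If no residue of $S$ has a solution in the $\mathbb Z$-interpretation $I$, then $S$ is $\mathbb Z$-satisfiable.*

*Proof.* Let
$$N=\{C\alpha\mid \Lambda\,\|\,C\in S^*,\ \alpha\text{ is a solution of }\Lambda\text{ in }I\}.$$
By hypothesis, $\square\notin N$. Consider an inference from $N$, with unifier $\tau$. After renaming apart, its one or two premises can be written $C_i\alpha$, where $\Lambda_i\,\|\,C_i\in S^*$ and $\alpha$ solves each $\Lambda_i$.

The two unified terms have a non-integer sort, so they do not lie inside numerals. They are therefore $l\alpha$ and $l'\alpha$ for terms $l,l'$ at the same positions in the $C_i$, and $l'$ is a variable only if $l'\alpha$ is. Since $\alpha\tau$ unifies $l$ and $l'$, these terms have an idempotent most general unifier $\sigma$, and $\sigma\alpha\tau=\alpha\tau$. By (F1), the same rule applies to the $\Lambda_i\,\|\,C_i$. It yields some $\Lambda\,\|\,C$ such that the original conclusion is $C\alpha\tau$.

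For an integer variable $x$, both $x\sigma\alpha$ and $x\alpha$ are numerals by (F2), so $\sigma\alpha\tau=\alpha\tau$ gives $x\sigma\alpha=x\alpha$. Hence $\alpha$ solves $\Lambda$. Consequently, either $C$ is a tautology or $C\alpha\in N$.

Theorem 4 now gives a model $M$ of $N$. Lemma 1, with $T$ the set of numerals, turns it into a $\mathbb Z$-model $K$ of $N$ in which constraints have the same solutions as in $I$. Since $S\subseteq S^*$, the interpretation $K$ satisfies $S$. ∎

## 4 Rounding solutions of bounded constraints

A variable $x$ is *fixed* in $\Lambda$ if $\Lambda$ contains an atom $x\simeq s$ with $s$ ground. A *grounding* of a term $t$ in $\Lambda$ is obtained by replacing each occurrence of a variable in $t$ by such a term $s$. Thus $t$ has a grounding exactly when all its variables are fixed. If $\alpha$ solves $\Lambda$ in $I$, every grounding of $t$ has the value $I(t\alpha)$.

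**Definition 6.** Let $B\subseteq G$ be sets of ground integer terms. A constraint $\Lambda$ is *$(B,G)$-bounded* if:

* **(B1)** every non-variable side of an atom of $\Lambda$ has a grounding in $G$;
* **(B2)** for every atom $x\le t$ or $x\simeq t$ of $\Lambda$, where $x$ is a variable and $t$ is not, one of $x$ and $t$ has a grounding in $B$.

Atoms between two variables are unrestricted. From now on, $\chi$ is a free integer constant and $B'=B\cup\{\chi\}$.

**Lemma 7.** *Let $I$ be a $\mathbb Z$-interpretation with $I(\chi)>I(t)$ for all $t\in G$. If a $(B,G)$-bounded constraint has a solution in $I$, then it has one with values in $I(B')$.*

*Proof.* Define
$$\pi(n)=\min\bigl(\{m\in I(B)\mid m\ge n\}\cup\{I(\chi)\}\bigr).$$
This map is nondecreasing, is the identity on $I(B)$, and satisfies $\pi(n)\ge\min(n,I(\chi))$. Let $\alpha$ be a solution, and write $[t]=I(t\alpha)$. We show that $x\mapsto\pi([x])$ is also a solution.

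If $x\simeq t$ is an atom and $t$ is not a variable, then $[x]=[t]\in I(B)$ by (B2), so $x$ keeps its value. In particular, fixed variables keep their values, and by (B1) so do all non-variable sides. Atoms between two variables remain true because $\pi$ is nondecreasing. Only two kinds of atoms are left, with $t$ not a variable.

* For $x\le t$, (B2) gives $m\in I(B)$ with $[x]\le m\le[t]$. Hence $\pi([x])\le m\le[t]$.
* For $t\le x$, (B1) gives $[t]<I(\chi)$. Hence $[t]\le\min([x],I(\chi))\le\pi([x])$. ∎

## 5 Completeness of the instantiation of integer variables

Fix a $\mathbb Z$-interpretation $I$ and a nonempty set $D\subseteq\mathbb Z$. We say that $\Lambda\,\|\,C$ *holds on $D$* if $I\models C\alpha$ for every solution $\alpha$ of $\Lambda$ with values in $D$. The set $D$ need not be closed under any arithmetic operation.

**Lemma 8.** *If all clauses of $S$ hold on $D$, then so do all clauses of $S^*$.*

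*Proof.* Consider an inference with unifier $\sigma$, whose premises $\Lambda_i\,\|\,C_i$ hold on $D$. Let $\Lambda\,\|\,C$ be its conclusion, and let $\alpha$ solve $\Lambda$ with values in $D$. By (F2), the restriction of $\sigma\alpha$ to the integer variables also has values in $D$, and it solves each $\Lambda_i$. Hence $I$ satisfies the clauses $C_i\sigma\alpha$, which entail $C\alpha$ by the laws of equality. ∎

**Definition 9.** The *inequality variables* of $\Lambda\,\|\,C$ are the variables that form one side of an inequality in $\Lambda$. The set $S_{B'}$ consists of all $\mathbb Z$-clauses
$$x_1\simeq s_1,\dots,x_k\simeq s_k,\ \Lambda\,\|\,C,$$
where $\Lambda\,\|\,C\in S$ has inequality variables $x_1,\dots,x_k$ and $s_1,\dots,s_k\in B'$. We also let $X_G=\{\chi\le t\,\|\,\square\mid t\in G\}$, which states that $\chi$ exceeds every term of $G$.

We can now prove the main theorem.

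**Theorem 10.** *Let $S$ be a set of $\mathbb Z$-clauses, and let $B\subseteq G$ be finite sets of ground integer terms, with $\chi$ occurring in neither $S$ nor $G$. Suppose that every residue of $S$ is $(B,G)$-bounded. Then $S$ is $\mathbb Z$-satisfiable if and only if $S_{B'}\cup X_G$ is.*

*Proof.* A $\mathbb Z$-model of $S$ satisfies $S_{B'}\cup X_G$ once $\chi$ is given a large enough value.

Conversely, let $I$ be a $\mathbb Z$-model of $S_{B'}\cup X_G$, and let $D=I(B')$. Each $\Lambda\,\|\,C\in S$ holds on $D$, because a solution of $\Lambda$ with values in $D$ also solves $x_1\simeq s_1,\dots,x_k\simeq s_k$ for suitable $s_i\in B'$. By Lemma 8, no residue has a solution with values in $D$. By Lemma 7, no residue has any solution in $I$. By Lemma 5, $S$ is $\mathbb Z$-satisfiable. ∎

### The original formulation

The hypotheses of [6] use the following notions.

* $\Lambda$ is *preconstrained* if the variables that are not fixed occur only as whole sides of inequalities. This is [6, Definition 24], read as explained in [6, Example 25].
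* $\Lambda\unlhd B$ if $t$ has a grounding in $B$ for each atom $x\le t$ of $\Lambda$.
* $\Lambda\sqsubseteq_{\mathbb Z}G$ if each non-variable term of $\Lambda$ has a grounding in $G$.
* $T_{\rm abs}(S)$ is the set of ground terms $s$ such that an atom $x\simeq s$ occurs in a constraint of $S$.

**Corollary 11.** *Let $S$ be a set of $\mathbb Z$-clauses, and let $B,G$ be finite sets of ground integer terms with $T_{\rm abs}(S)\subseteq B\subseteq G$ and with $\chi$ occurring in neither $S$ nor $G$. Suppose that every residue $\Lambda$ of $S$ is preconstrained and satisfies $\Lambda\unlhd B$. Suppose also that either*

1. *every constraint $\Lambda$ of $S$ satisfies $\Lambda\sqsubseteq_{\mathbb Z}G$, or*
2. *$G$ contains every ground term obtained from an integer term of $S$ by substituting terms of $B$ for its variables.*

*Then $S$ is $\mathbb Z$-satisfiable if and only if $S_{B'}\cup X_G$ is.*

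*Proof.* By (F2), a residue is a conjunction of constraints of $S$ in which variables have been replaced by variables. Its fixed variables therefore have groundings in $T_{\rm abs}(S)\subseteq B$. This gives (B2) for equations, whose variables are all fixed, and $\unlhd$ gives (B2) for inequalities.

In case 1, (B1) is inherited from the constraints of $S$. In case 2, it holds because the variables of non-variable sides are fixed and have groundings in $B$. Theorem 10 applies. ∎

Case 1 is [6, Theorem 35], with the hypothesis on $T_{\rm abs}(S)$ restored. Case 2 provides a suitable $G$ whenever $S$ is finite. It allows input constraints such as $w\le z-1$, which occur in the array axioms of [6].

The finiteness of $G$ and the absence of $\chi$ from $G$ are tacit in [6]. We used them only to choose a value for $\chi$ in the easy direction. The next example shows why the restored hypothesis is needed.

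**Example 12.** Let
$$S=\{\,x\simeq0\,\|\,p(x),\quad y\le1\,\|\,\neg p(y)\,\},\qquad B=\{1\},\qquad G=\{0,1\}.$$
Every atom of a residue has the form $u\simeq0$ or $u\le1$, with $u$ a variable. So all hypotheses of case 1 hold, except $T_{\rm abs}(S)\subseteq B$. The set $S$ is $\mathbb Z$-unsatisfiable. Yet $S_{B'}\cup X_G$ is satisfied by taking $\chi=2$ and making $p$ true only at $0$.

The example also confirms our reading of "preconstrained". If an equation with a non-ground term were enough to fix a variable, then replacing the first clause by $z\simeq1,\ x\simeq z-1\,\|\,p(x)$, and enlarging $G$ accordingly, would give a counterexample even with $T_{\rm abs}(S)\subseteq B$.

## 6 Combination with a second instantiation scheme

We now prove the combination result [6, Theorem 39]. The argument is essentially that of [6], with its model construction already supplied by Lemma 1.

An *instantiation scheme* for a class $\mathcal C$ of clause sets maps each $N\in\mathcal C$ to a finite equisatisfiable set $\gamma(N)$ of ground instances. Here the sets may also contain equations between integer terms, read in ordinary first-order logic. A term is *independent* from $N$ if it unifies with no non-variable term of $N$ other than itself.

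**Definition 13.** The scheme $\gamma$ is *admissible* if:

1. $N\subseteq N'$ implies $\gamma(N)\subseteq\gamma(N')$;
2. $\gamma(N\cup\{s\simeq t\})=\gamma(N)\cup\{s\simeq t\}$ whenever $s$ and $t$ are independent from $N$.

As in the proof in [6], $\mathcal C$ is understood to be closed under taking subsets and adding such equations.

Let $R=\{\Lambda_i\,\|\,C_i\mid 1\le i\le n\}$ contain no integer variables; the $C_i$ may now contain ground integer terms. If $\{C_1,\dots,C_n\}\in\mathcal C$, we write $\gamma(R)$ for the set of all $\Lambda_i\,\|\,C'$ such that $C'\in\gamma(\{C_1,\dots,C_n\})$ is an instance of $C_i$.

**Theorem 14.** *Let $\gamma$ be admissible, let $R$ be as above with $\{C_1,\dots,C_n\}\in\mathcal C$, and let $G$ be a finite set of ground integer terms. Suppose that $\chi$ does not occur in $G$, in any $\Lambda_i$, or below a symbol of range $\mathbb Z$ in $R$. Then $R\cup X_G$ is $\mathbb Z$-satisfiable if and only if $\gamma(R)$ is.*

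*Proof.* A model of $R$ satisfies its instances. Conversely, let $I$ be a $\mathbb Z$-model of $\gamma(R)$. Let $T$ be the set of maximal integer subterms of the $C_i$ other than $\chi$, and put
$$N=\{C_i\mid I\models\Lambda_i\},\qquad E=\{s\simeq t\mid s,t\in T,\ I(s)=I(t)\}.$$
By condition 1, $I\models\gamma(N)$. Ground integer terms are independent from any set without integer variables, so condition 2 gives $\gamma(N\cup E)=\gamma(N)\cup E$. This set is true in $I$, hence $N\cup E$ has a model $M$.

Now change $I(\chi)$ so that it exceeds every element of $I(G\cup T)$. This does not affect $G$, $T$ or the $\Lambda_i$. Since $M\models E$, Lemma 1 applies to $I$, $M$ and $T\cup\{\chi\}$. The resulting $\mathbb Z$-interpretation satisfies $N$ and $X_G$, and agrees with $I$ on every $\Lambda_i$. It therefore satisfies $R\cup X_G$. ∎

### Summary

Let $S$ be finite and satisfy case 1 of Corollary 11. For each integer variable $x$ of a clause that is neither fixed nor an inequality variable, add $x\le x$ to its constraint. This does not affect the boundedness of the residues.

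In each clause of $S_{B'}$, replace every variable that was fixed in the original clause by one of its groundings there, and every other integer variable by its assigned term of $B'$. The result is equivalent to $S_{B'}$ and has no integer variables. Since the constraints of $S$ satisfy (B1), $\chi$ never occurs below a symbol of range $\mathbb Z$. Moreover, when the $\chi$-free atoms of a constraint hold, every side $t\ne\chi$ has the value of a term of $G$.

In the presence of $X_G$, we may thus delete the clauses containing $\chi\le t$ or $\chi\simeq t$ with $t\neq\chi$, and erase the remaining constraint atoms containing $\chi$. Call the resulting set $R$. If its clausal parts form a set in $\mathcal C$ and $\gamma$ is admissible, Theorems 10 and 14 show that $S$ is $\mathbb Z$-satisfiable exactly when the ground set $\gamma(R)$ is.

## 7 Discussion

The proof of Theorem 10 shares only the lifting step, Lemma 5, with the proof in [6]. A single rounding map replaces the sets of bounds attached to each variable and the quantifier elimination based on them [6, Section 4]. Soundness on a subset of $\mathbb Z$ replaces the reconstruction of derivations [6, Lemma 30]. Finally, because one interpretation is fixed throughout, we never need a finite inconsistent family of residues. This removes the constraint refutation rule, [6, Lemma 34], and the claim that only finitely many arithmetic clauses are generated.

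The rounding map itself is not new. It is a one-sided version of the projection of [5], and corresponds to the interval partitions of [9]. Testing only the bounds on one side, together with a point at infinity, is familiar from quantifier elimination [10]. What extends the reach of this idea is Lemma 8, which lets us apply it to the residues alone.

Projecting a model would not suffice. For example, $\{x\le0\,\|\,p(x),\ 1\le x\,\|\,\neg p(x)\}$ has no residue, so Corollary 11 applies with $B=\emptyset$ and $G=\{0,1\}$. The map $\pi$ is then constant, whereas $p$ is constant in no model.

The appeal to the completeness of superposition, which [6] also makes, is inherent in the statement. Let $N$ be a set of clauses without integer terms from which superposition does not derive $\square$, and take $S=\{x\le0\,\|\,C\mid C\in N\}$, $B=\emptyset$ and $G=\{0\}$. There are no residues, and $S_{B'}\cup X_G$ is true as soon as $\chi=1$. The theorem then says that $N$ is satisfiable. Any proof of it therefore establishes the refutational completeness of ordinary superposition, or relies on it.
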